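# The maximum principle up to the branching time for Neumann boundary control of Burgers equation with prescribed final state

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal Neumann boundary control of the viscous Burgers equation on an interval when the final state is prescribed exactly. The initial state is Lipschitz, the forcing is bounded, and the running cost is continuous and $C^1$ in the state. Each control takes its values in a compact subset of an arbitrary given set of reals. Let $\tau$ be the supremum of the times at which two different states can still be steered to the target. We prove that, if $\tau>0$, every optimal process satisfies the pointwise Pontryagin maximum principle on $[0,\tau)$ with a nontrivial multiplier. From time $\tau$ on, only one process reaches the target. No constraint qualification is assumed. The result holds for a fixed final horizon and, with autonomous data, for a free one. An example shows that the interval $[0,\tau)$ cannot be lengthened in general.

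**Keywords:** Burgers equation, boundary control, prescribed final state, Pontryagin's maximum principle, stream function.

## 1 Introduction

The Burgers equation is the simplest model in which nonlinear transport competes with diffusion, and it is a standard test case for flow control. Volkwein in [18] develops its optimal control theory with distributed and boundary controls. Vedantham in [17] applies the Cole–Hopf transformation [4] to a control problem. Kunisch and Wang in [8] prove the bang-bang property for time optimal distributed controls. Sun in [16] states maximum principles for four problems. The last of them, [16, Theorem 6], concerns Neumann controls, a free horizon and an arbitrary control set, with the final state prescribed as in [16, Section 4].

Prescribing the final state is the main difficulty. Casas in [2] and Raymond and Zidani in [14] prove Pontryagin principles for semilinear parabolic boundary control, but their state constraints do not cover a point target. The general theory of Li and Yong [10] needs a finite codimension condition, and Liu, Lü and Zhang in [11] show that this condition fails for the heat equation. The argument of [16] needs the linearized endpoint map to be onto, whereas the unique continuation used there gives only a dense range. For linear equations more is known. Schmidt in [15] treats time optimal boundary control of the heat equation with a point target. Fattorini in [3], Wang, Xu and Zhang in [19], and Wang and Zhang in [20] obtain maximum principles for linear time and norm optimal problems with multipliers that need not have a terminal value. We borrow this idea.

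In this paper we determine what is true for the boundary control problem of [16], under assumptions (a)–(c) below. The answer involves the *branching time* $\tau$, the supremum of the times at which two different states can be steered to the target. It depends neither on the cost nor on the initial state. The maximum principle holds before $\tau$, and after $\tau$ there is nothing to choose.

Three features distinguish this result. Firstly, no Slater, codimension or calmness condition is imposed on the target or on the optimal control. To our knowledge, no such principle has been published for a nonlinear parabolic equation with boundary control. Secondly, the control sets may be finite and the cost need not be differentiable in the control. Thirdly, the restriction to $[0,\tau)$ is necessary: a minimum energy problem shows that [16, Theorem 6] is false as stated. Our data are more regular than those of [16], and we do not treat its distributed control problems.

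The main new tool is Proposition 1. It lets any second trajectory that merges with the optimal one replace a Slater point. It rests on a maximum principle for a stream function, which was suggested by the Chebyshev–Markov–Stieltjes inequalities [6].

Section 2 formulates the problems. Section 3 proves three auxiliary results and then the maximum principle for a fixed horizon. Section 4 treats the free horizon, Section 5 gives the example, Section 6 applies the result to time optimal control, and Section 7 concludes.

## 2 Optimal boundary control problems

Let $H=L^2(0,1)$ with norm $\|\cdot\|$, let $V=H^1(0,1)$, and let $\mathcal W(s,T)=L^2(s,T;V)\cap H^1(s,T;V^*)$. For $\nu>0$ consider

$$y_t-\nu y_{xx}+yy_x=f,\qquad y_x(t,0)=u_0(t),\quad y_x(t,1)=u_1(t). \tag{1}$$

Its weak form is $y_t=\mathcal A(y,u)$, where

$$\langle\mathcal A(y,u),\varphi\rangle=\int_0^1(f\varphi-yy_x\varphi-\nu y_x\varphi_x)\,dx+\nu u_1\varphi(1)-\nu u_0\varphi(0).$$

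We assume the following.

(a) $f(t,x)$ is bounded and measurable, and the initial state $y_0$ is Lipschitz.

(b) $M=M_0\times M_1$, where $M_0,M_1\subset\mathbb R$ are arbitrary nonempty sets. A *control* is a measurable function with values in a compact subset of $M$. For closed $M$ this means a bounded $M$-valued function.

(c) $L(y,u,t,x)$ and $L_y$ are continuous on $\mathbb R\times M\times[0,T]\times[0,1]$.

A *process* on $[s,T]$ is a control together with a solution of (1) whose state at time $s$ is Lipschitz. Put $\ell(t,y,u)=\int_0^1L(y(x),u,t,x)\,dx$.

**Problem I.** For given $T>0$, minimize $J=\int_0^T\ell(t,y(t),u(t))\,dt$ over all processes with $y(0)=y_0$ and $y(T)=y_1$.

**Problem II.** With $f$ and $L$ independent of $t$, minimize $J$ under the same constraints and also over $T>0$.

Let $(y^*,u^*)$ be optimal, with horizon $T$. Let $\mathcal R(s)$ be the set of initial states of the processes on $[s,T]$ that end at $y_1$. The *branching time* is

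$$\tau=\sup\{s\in[0,T):\ \mathcal R(s)\text{ has more than one element}\},\qquad \sup\emptyset=0. \tag{2}$$

A *multiplier on* $[0,t_1)$ is a pair $(\kappa,z)$ with $\kappa\ge0$, $z\in\mathcal W(0,t)$ for all $t<t_1$, and $\kappa+\|z(0)\|>0$, such that

$$z_t+\nu z_{xx}+y^*z_x=\kappa L_y(y^*,u^*,t,x),\qquad \nu z_x+y^*z=0\ \text{ at }x=0,1, \tag{3}$$

and such that, for a.e. $t<t_1$,

$$\mathcal H(t,u^*(t))=\min_{m\in M}\mathcal H(t,m),\qquad \mathcal H(t,m):=\kappa\,\ell(t,y^*(t),m)-\langle\mathcal A(y^*(t),m),z(t)\rangle. \tag{4}$$

The substitution $y\mapsto\nu^{-1}y(t/\nu,x)$ allows us to take $\nu=1$ in all proofs. We write $\sigma_0=-1$ and $\sigma_1=1$, and we use the following standard facts (see [9, 18]).

**The state.** For a Lipschitz initial state and bounded data $u$, equation (1) has a unique solution in $\mathcal W$. It satisfies

$$|u|+|y|+|y_x|\le\Lambda,\qquad |y(t,x)-y(t',x)|\le\Lambda|t-t'|^{1/2}, \tag{5}$$

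where $\Lambda$ depends only on bounds for the data and the horizon. Indeed, comparison with $\pm(Ce^{Ct}+\|u\|_\infty(x-\frac12)^2)$ bounds $y$, and Duhamel's formula with the Neumann heat kernel gives the rest. Under (5), weak* convergence of $u$ implies uniform convergence of $y$. The map $(y(s),u)\mapsto y$ is smooth from $H\times L^2$ to $\mathcal W$, with a quadratic Taylor remainder that is uniform under (5).

**The linearized and adjoint equations.** These are

$$W_t=(W_x-yW)_x,\qquad W_x(t,i)=d_i(t), \tag{6}$$

$$z_t+z_{xx}+yz_x=g,\qquad z_x+yz=0\ \text{ at }x=0,1. \tag{7}$$

They are linked by

$$\frac{d}{dt}\langle z,W\rangle=\langle g,W\rangle+\sum_{i=0,1}\sigma_iz(t,i)d_i(t). \tag{8}$$

Solutions of (6), and of (7) with $g=0$, are classical in the interior. The solution $W^+$ of (6) with initial value $1$ and $d=0$ satisfies $C^{-1}\le W^+\le C$ and $|W^+_x|\le C$.

For $t<t'$, the quantity $\|z(t')\|+\|g\|_\infty$ bounds $z$ on $[0,t]$ in $\mathcal W$ and in a Hölder norm. If $z(t')$ is Lipschitz, then $z$ is continuous up to $t'$. If $z(t')=0$, then $|z|\le C\|g\|_\infty$.

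**The Cole–Hopf factor.** Let $F=\int_0^xf$. Define $\phi>0$, up to a constant factor, by

$$-2(\log\phi)_x=y,\qquad -2(\log\phi)_t=y_x-\tfrac12y^2+F.$$

Then $\log\phi$ is Lipschitz. If $\bar y$ is a second solution with data $\bar u$, then $\chi=\phi(\bar y-y)$ solves

$$\chi_t=\chi_{xx}+p\chi,\qquad \sigma_i\chi_x(t,i)=q_i(t)\chi(t,i)+b_i(t), \tag{9}$$

with $p=-\bar y_x-F/2$, $q_i=-\sigma_iy(t,i)/2$ and $b_i=\sigma_i\phi(t,i)(\bar u_i-u_i)$. If $z$ solves (7) with $g=0$, then $z/\phi$ solves (9) in reversed time, with $p=-y_x-F/2$, the same $q_i$, and $b_i=0$. In both cases $p$ and $q_i$ are bounded.

**Lemma 1.** *Let $\chi$ be a bounded solution of (9) on $[s,T]$ with $\chi(T)=0$. Suppose that each $b_i$ is bounded and does not change sign. Then $\chi\equiv0$ and $b_0=b_1=0$.*

*Proof.* By iteration, it suffices to treat an interval $[0,\delta]$, where $\delta$ depends only on the bounds for $p$ and $q_i$. We may assume $\|\chi(0)\|_\infty\le1$. Put $\mu_k=\pi^2k^2$ and $\chi_k=\int_0^1\chi\cos k\pi x\,dx$. Then

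$$\chi_k'+\mu_k\chi_k=S_k,\qquad |S_k-b_0-(-1)^kb_1|\le C\|\chi\|_\infty.$$

Take a large $m$ whose parity gives $b_0$ and $(-1)^mb_1$ the same sign. Set

$$X=\int_0^\delta e^{\mu_mt}\|\chi(t)\|_\infty\,dt,\qquad Y=\int_0^\delta e^{\mu_mt}(|b_0|+|b_1|)\,dt.$$

Since $\int_0^\delta e^{\mu_mt}S_m\,dt=-\chi_m(0)$, we have $Y\le C(X+1)$.

Integrate the equation for $\chi_k$ from $\delta$ if $k\le m$, and from $0$ if $k>m$. This bounds $\int_0^\delta e^{\mu_mt}|\chi_k|\,dt$ by $C(X+1)/|\mu_k-\mu_m|$ for $k\ne m$, and by $C\delta(X+1)$ for $k=m$. Summation gives

$$X\le C(\delta+m^{-1}\log m)(X+1).$$

For small $\delta$, both $X$ and $Y$ therefore stay bounded as $m\to\infty$. This forces $\chi=0$ and $b_i=0$. $\square$

In particular, (1) has the backward uniqueness property, and a solution of (7) with $g=0$ and $z(0)=0$ vanishes identically.

## 3 The Pontryagin maximum principle

We shall penalize the final constraint and pass to the limit in the adjoint states. Section 3.1 bounds an adjoint state by its boundary values. Section 3.2 shows that the penalization may be done with relaxed controls. Section 3.3 bounds the boundary values.

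### 3.1 The observability estimate

Observability from measurable sets is known for the heat equation at the boundary [1], and for equations with bounded potentials in the interior [13, 21, 23]. We need boundary observation with rough coefficients, so we give a proof. The telescoping in Step 4 follows [13]. Step 2 combines ideas of Karlin and McGregor [5] and of Kingman [7]. Zhu in [23] uses a related comparison of determinants.

**Lemma 2.** *Let $y$ satisfy (1) and (5), and let $z$ solve (7) on $[t,t']\subset[0,T]$. If $E\subset(t,t')$ and $|E|\ge\eta>0$, then for $i=0,1$,*

$$\|z(t)\|\le C\Big(\int_E|z(r,i)|\,dr+\|g\|_\infty\Big),\qquad C=C(\Lambda,\|f\|_\infty,T,\eta). \tag{10}$$

*Proof.* Subtracting the solution with zero final value, we may take $g=0$. We work with $\zeta=z/\phi$ and, by reflection, take $i=0$. Put $\mathcal I=\int_E|\zeta(r,0)|\,dr$ and $\gamma=\eta/(2T)$.

We claim that there is an $N$ with the following property. Let $h\le1$, $[s,s+2h]\subset[t,t']$, $|E\cap(s,s+h)|\ge\gamma h$, $n\ge Nh^{-2}$ and $A=n^2h$. Then

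$$\|\zeta(s)\|\le e^{-7A}\|\zeta(s+2h)\|+e^{22A}\mathcal I. \tag{11}$$

Note that $A\ge N^{1/2}n^{3/2}$, so $n\log n/A$ is small when $N$ is large.

By Chebyshev's inequality, we can choose $s=t_0<t_1<\dots<t_n<s+h$ with gaps at least $n^{-2}$ and with $|\zeta(t_j,0)|\le2\mathcal I/(\gamma h)$ for $j\ge1$. Let $U_\theta$ be the propagator of (9) with coefficients $\theta p,\theta q_i$ and $b_i=0$. Fix a bounded $\varphi\ge0$ with $\|\varphi\|=1$, and put

$$G_0^\theta=U_\theta(s+2h,s)\varphi,\qquad G_j^\theta=U_\theta(s+2h,t_j)\delta_0\quad(j\ge1).$$

For $K\subset\{0,\dots,n\}$, let $D_K^\theta$ be the volume spanned in $H$ by the $G_j^\theta$, $j\in K$. Put $I=\{1,\dots,n\}$.

*Step 1: the case $\theta=0$.* Let $e_k$ be the orthonormal cosine basis and $\xi_j=e^{-\pi^2(s+2h-t_j)}$. Then $G_j^0=\sum_ke_k(0)\xi_j^{k^2}e_k$ for $j\ge1$.

Let $P_j(\xi)=\sum_{k<n}a_{jk}\xi^{k^2}$ satisfy $P_j(\xi_l)=\delta_{jl}$ for $l\in I$. A generalized Vandermonde determinant is the ordinary one times a Schur polynomial, and Schur polynomials have nonnegative coefficients [12, Chapter I]. Hence, by Cramer's rule, $P_j=Q_j\prod_{l\in I\setminus\{j\}}(\xi-\xi_l)$, where $Q_j$ has degree at most $n^2$ and coefficients of one sign. Since $|\xi_j-\xi_l|\ge cn^{-2}$, it follows that, for $0\le\xi\le1$,

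$$\sum_k|a_{jk}|\xi^{k^2}\le2^n|Q_j(\xi)|\le e^{Cn\log n}\max(1,\xi/\xi_j)^{n^2}.$$

Use this first at $\xi=\xi_0$. The numbers $c_j=\sum_ka_{jk}\xi_0^{k^2}\langle\varphi,e_k\rangle/e_k(0)$ are at most $e^{Cn\log n}$ in modulus, and $G_0^0-\sum c_jG_j^0$ contains no mode $k<n$. Its norm is thus at most $e^{Cn\log n-\pi^2A}$.

Use it next at $\xi=1$. The vectors $\sum_ka_{jk}e_k/e_k(0)$ are biorthogonal to the $G_l^0$, $l\in I$, and have norm at most $e^{Cn\log n+2\pi^2A}$.

A ratio of volumes is a distance to a span. So for large $N$,

$$D^0_{I\cup\{0\}}\le e^{-9A}D_I^0,\qquad D^0_{I\setminus\{j\}}\le e^{20A}D_I^0,\qquad D_I^0\ge e^{-20nA}. \tag{12}$$

*Step 2: $D_K^\theta$ is log-convex in $\theta$.* Consider families $(\Phi_\theta)$ of bounded antisymmetric functions on $[0,1]^k$. Call such a family *good* if $\Phi_\theta(x)$ is nonnegative and log-convex in $\theta$ at each point of the chamber $x_1<\dots<x_k$.

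By the Feynman–Kac formula,

$$U_\theta^{\otimes k}\Phi_\theta(x)=\mathbb E_x\big[e^{\theta\mathcal S}\Phi_\theta(X)\big].$$

Here $X$ is the final position of $k$ independent reflecting Brownian motions. The additive functional $\mathcal S$ is built from $p$, the $q_i$ and the boundary local times, and does not depend on $\theta$. The solution is antisymmetric, so it vanishes on the diagonals. By the strong Markov property, the expectation may therefore be restricted to paths that stay in the chamber. Hölder's inequality now shows that $U_\theta^{\otimes k}$ preserves good families.

A second operation multiplies by $1_{(\epsilon,1]}$ in each variable and then takes the exterior product with $\epsilon^{-1}1_{[0,\epsilon]}$ on the left. On the chamber the result is

$$\epsilon^{-1}1_{\{x_1\le\epsilon<x_2\}}\Phi_\theta(x_2,\dots,x_{k+1}),$$

which is again good.

Start from $\varphi$ at time $s$ if $0\in K$. Apply the second operation at each $t_j$ with $j\in K\cap I$, and propagate in between. We obtain a good family of determinants, whose columns converge in $H$ to the $G_j^\theta$ as $\epsilon\to0$. Their $L^2$ norms on the chamber are log-convex in $\theta$ and converge to $D_K^\theta$.

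*Step 3: comparison.* Let $|\theta|=R=n^{3/2}$. The volume spanned by at most $n+1$ solutions has logarithmic derivative

$$\sum_l\Big(-\|\psi_l'\|^2+\theta\int_0^1p\psi_l^2\,dx+\theta\sum_iq_i\psi_l(i)^2\Big),$$

where $(\psi_l)$ is any orthonormal basis of their span. Choose the basis so that all but two of its elements vanish at both endpoints. Since $\psi_l(i)^2\le1+2\|\psi_l'\|$, the sum is at most $C(nR+R^2)\le Cn^3$.

Duhamel's formula gives $\|U_\theta(t_j+cR^{-2},t_j)\delta_0\|\le CR$. Adjoining this vector at time $t_j+cR^{-2}$ multiplies the volume by at most $CR$. Hence $D_K^{\pm R}\le e^{CnA}$.

By Step 2,

$$D_K^1\le(D_K^0)^{1-1/R}(D_K^R)^{1/R},\qquad D_I^1\ge(D_I^0)^{1+1/R}(D_I^{-R})^{-1/R}.$$

With the last inequality of (12), this gives

$$D_K^1/D_I^1\le(D_K^0/D_I^0)^{1-1/R}\,e^{CA/\sqrt n}.$$

So, for large $N$, the vector $G_0^1$ lies within $e^{-8A}$ of the span of $G_1^1,\dots,G_n^1$. Each of these lies at distance at least $e^{-21A}$ from the span of the others. The orthogonal projection of $G_0^1$ therefore has coefficients at most $Ce^{21A}$.

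Pair with $\zeta(s+2h)$, and use $\langle\zeta(s+2h),G_j^1\rangle=\zeta(t_j,0)$. This gives

$$|\langle\zeta(s),\varphi\rangle|\le e^{-8A}\|\zeta(s+2h)\|+Ce^{21A}\,n\,\mathcal I/(\gamma h).$$

Applying this to the normalized positive and negative parts of $\zeta(s)$ proves (11).

*Step 4: telescoping.* Let $h_j=h_0(9/10)^{j/3}$, with $h_0\le1$ and $\sum h_j\le\eta/8$. Starting from $t$, advance in steps of length $h_0$ until $E$ has density at least $\gamma$ in $(s_0,s_0+h_0)$. Jump to $s_0+2h_0$, continue with $h_1$, and so on.

The part of $E$ left behind always has measure at most $\eta/2+\eta/4$. Hence the construction stays in $[t,t']$ and never stops.

Put $A_j=\lceil Nh_j^{-2}\rceil^2h_j$. For large $N$, (11) and the energy estimate give

$$\|\zeta(s_j)\|\le e^{-6A_j}\|\zeta(s_{j+1})\|+e^{22A_j}\mathcal I.$$

Since $\sum_{l<j}A_l\sim9A_j$, the series $\sum_j\exp(22A_j-6\sum_{l<j}A_l)$ converges. Iteration yields (10). $\square$

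### 3.2 The relaxed controls

**Lemma 3.** *Let $y$ solve (1) on $[s,s']$ with a Lipschitz initial state and bounded data $u$. Let $E\subset(s,s')$ have positive measure, let $i\in\{0,1\}$, and let $\eta,\Lambda_0>0$. Then there is $\delta>0$ with the following property. Every $\xi$ with $\|\xi\|_{W^{1,\infty}}\le\Lambda_0$ and $\|\xi-y(s)\|\le\delta$ can be steered to $y(s')$ by changing $u_i$ on $E$ only, and by at most $\eta$.*

*Proof.* Consider all solutions that start on a segment from $y(s)$ to such a $\xi$ and whose data lie within $\eta$ of $u$. They satisfy (5) uniformly. By Lemma 2, (8) and the Hahn–Banach theorem, the linearization along each of them can be steered to zero by a datum $d_i$ supported in $E$, with $\|d_i\|_\infty\le K\|W(s)\|$. The constant $K$ is uniform. Put $\delta=\eta/K$.

Move the initial state from $y(s)$ to $\xi$ in $N$ equal steps. At each step, add to $u_i$ the null control of the increment, computed along the current solution. The total change of $u_i$ is at most $\eta$, and each step moves the final state by $O(N^{-2})$. A weak* limit as $N\to\infty$ gives the required data. $\square$

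A *relaxed control* is a finite sum $\sum_j\lambda_j(t)\delta_{u^j(t)}$, where the $u^j$ are controls and the measurable weights $\lambda_j\ge0$ have sum $1$. Its state solves (1) with data $\hat u=\sum\lambda_ju^j$, and its cost is $\int\sum\lambda_j\ell(t,y,u^j)\,dt$. By *chattering* [22], that is, by switching rapidly among the $u^j$, we obtain controls whose states and costs converge to the relaxed ones.

A *box* is a set $\mathcal B=[m_0^-,m_0^+]\times[m_1^-,m_1^+]$ with corners in $M$. Every measurable $\mathcal B$-valued function is the barycenter $\hat u$ of a relaxed control carried by the corners.

**Lemma 4.** *For every relaxed control, Lipschitz initial state and $\epsilon>0$, there is a control with exactly the same final state whose cost differs by at most $\epsilon$.*

*Proof.* Take a box containing the values of all $u^j$. Let $E$ be the set of times at which $\hat u$ is not a corner. Outside $E$, the relaxed control is the Dirac mass at $\hat u(t)$, so we may assume $|E|>0$.

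Let $t_*=\operatorname{ess\,sup}E$. Choose $s_k\uparrow t_*$ so that each $(s_k,s_{k+1})$ meets $E$ in positive measure. On a subset of positive measure of this intersection, some $\hat u_i$ stays at a positive distance from $m_i^\pm$. Lemma 3 then provides $\delta_k\le1/k$ such that states within $\delta_k$ of $y(s_k)$ can be steered to $y(s_{k+1})$ by $\mathcal B$-valued data. Here $\Lambda_0$ is a common bound for all states reached from the given initial state with $\mathcal B$-valued data.

Chatter up to time $s_1$, arriving within $\delta_1$ of $y(s_1)$ at nearly the relaxed cost. On each $(s_k,s_{k+1})$, approximate the steering data by a corner-valued control that arrives within $\delta_{k+1}$ of $y(s_{k+1})$. The resulting state equals $y(t_*)$ at time $t_*$. After $t_*$, use $\hat u$. The cost on $(s_1,t_*)$ is $O(t_*-s_1)$, which can be made arbitrarily small. $\square$

### 3.3 The stream function

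Let $W$ solve (6), and let $z$ solve (7) with $g=0$. Suppose that both are continuous on $[s,T]\times[0,1]$. Define

$$\Psi(t,x)=\int_s^tz(r,0)d_0(r)\,dr+\int_0^x(zW)(t,\xi)\,d\xi.$$

The weak formulations give

$$\Psi_x=zW,\qquad \Psi_t=zW_x-z_xW-yzW,\qquad \frac{d}{dt}\Psi(t,i)=z(t,i)d_i(t). \tag{13}$$

Where $z\ne0$, respectively $W\ne0$, it follows that

$$\Psi_t=\Psi_{xx}-(2z_x/z+y)\Psi_x,\qquad\text{respectively}\qquad \Psi_t=-\Psi_{xx}+(2W_x/W-y)\Psi_x. \tag{14}$$

**Lemma 5.** *The maximum and the minimum of $\Psi$ are attained on the boundary of the rectangle.*

*Proof.* By continuity, it suffices to consider rectangles in the interior, where the boundary conditions play no role.

Put $R=W/W^+$. Both $z$ and $R$ solve parabolic equations without a zeroth-order term. Almost everywhere on $\{z_x=0\}$ we have $z_{xx}=0$, and hence $z_t=0$. The same holds for $R$. So the Jacobian of the $C^1$ map $(z,R)$ vanishes a.e. on $\{z_xR_x=0\}$. By the area formula, the image of this set is null.

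Choose $(c_1,c_2)$ arbitrarily small and outside this image, such that $\{z=c_1\}$ and $\{R=c_2\}$ have empty interior. The functions $z-c_1$ and $W-c_2W^+$ solve the same interior equations. Their stream function, suitably normalized, is uniformly close to $\Psi$. We may therefore assume that neither $z$ nor $W$ vanishes on an open set, and that $z_xW_x\ne0$ at their common zeros.

Suppose that $\Psi$ has an interior local extremum. If $z\ne0$ or $W\ne0$ there, the strong maximum principle for (14) makes $\Psi$ constant on an open set. Then $zW=0$ on that set, which is impossible. If $z=W=0$ there, both zeros are simple in $x$. Then $\Psi$ is strictly monotone in $x$ near the point, which is also impossible. $\square$

**Proposition 1.** *For each $\Lambda$ there are $\delta,C>0$ with the following property. Let $y,\bar y$ solve (1) on $[s,T]$ with data $u,\bar u$, let both satisfy (5), and let $T-s\le\delta$. Put $w=\bar y-y$ and $v=\bar u-u$. Let $z$ be a solution of (7) that is continuous on the closed rectangle. Suppose that, for some $\kappa\ge0$,*

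$$|g|\le\kappa,\qquad \sigma_iz(t,i)v_i(t)\le\kappa\quad\text{a.e.},\ i=0,1.$$

*Suppose also that either $w(T)=0$, or $z(T)=Kw(T)$ for some $K\ge0$. Then*

$$\sum_i\int_s^T|z(t,i)v_i(t)|\,dt\le C(\kappa+\|z(s)\|). \tag{15}$$

The constants do not depend on $K$.

*Proof.* Take $\delta\le1$. Subtracting the solution with zero final value, and replacing $\kappa$ by $C\kappa$, we may assume $g=0$.

Let $\rho=\bar\phi/\phi$ be the ratio of the Cole–Hopf factors, normalized by $\rho(T,0)=1$. Then $\log\rho$ is Lipschitz with a constant depending only on $\Lambda$, and

$$\rho_x=-\tfrac12\rho w,\qquad \rho_t=-\tfrac12\rho\,(w_x-yw-\tfrac12w^2)=\rho_{xx}-y\rho_x.$$

Therefore $W=\rho w=-2\rho_x$ solves the linearized equation (6) exactly, with

$$d_i=\rho(t,i)\big(v_i-\tfrac12w(t,i)^2\big).$$

Our task is to absorb the quadratic term in $d_i$.

Under either final condition, $zW\ge0$ at time $T$. By (13), the total variation of $\Psi$ along the boundary is

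$$\Theta=\int_0^1|zW|(s)\,dx+\int_0^1(zW)(T)\,dx+\sum_i\int_s^T|z(t,i)d_i|\,dt.$$

Since $\Psi(s,0)=0$, Lemma 5 gives $|\Psi|\le\Theta$. We claim that

$$|z(t,i)|\,w(t,i)^2\le C\Theta\qquad(s<t<T). \tag{16}$$

By symmetry, take $i=0$. Fix $t_0$ with $\eta=|W(t_0,0)|>0$. Put $r=c\eta$ and

$$B=[t_0,\min(t_0+r^2,T)]\times[0,r].$$

By (5), we can fix $c=c(\Lambda)$ so that $r\le\frac12$ and, on $B$,

$$\eta/2\le|W|\le2\eta,\qquad r|b|\le\tfrac12,\quad\text{where } b=2W^+_x/W^+-y.$$

Let $Z=\int_0^xzW^+\,d\xi$ be the stream function of the pair $(z,W^+)$. Then $Z(t,0)=0$ and, by (14),

$$-Z_t-Z_{xx}+bZ_x=0.$$

Moreover $Z_x=\Psi_xW^+/W$. On $B$ we have $|W^+/W|\le C/\eta$ and $|(W^+/W)_x|\le C/\eta^2$. An integration by parts gives $|Z|\le C\Theta/\eta$ on $B$.

If $B$ reaches $t=T$, then $w(T)\ne0$, so $z(T)=Kw(T)$. In this case $\Theta\ge c'K\eta^2r$, while $|z(T,x)|\le CK\eta$ on $[0,r]$. Hence $|Z(T,x)|\le C\Theta x/(\eta r)$.

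Now consider the barrier

$$\beta(t,x)=\frac{C\Theta}{\eta r^2}\,(2rx-x^2+t-t_0).$$

It satisfies $-\beta_t-\beta_{xx}+b\beta_x\ge0$ in $B$. For large $C$, it dominates $|Z|$ on the lateral sides and on the top of $B$. Thus $|Z|\le\beta$ in $B$. Dividing by $x$ at $t=t_0$ and letting $x\to0$ gives $|z(t_0,0)|\le C\Theta/(\eta r)$. This proves (16).

By (16) and the sign hypothesis, $\sigma_iz(t,i)d_i\le C(\kappa+\Theta)$. Hence

$$|z(t,i)d_i|\le-\sigma_iz(t,i)d_i+C(\kappa+\Theta).$$

Insert this in the definition of $\Theta$ and use (8). The terms at time $T$ cancel, and we obtain

$$\Theta\le2\int_0^1|zW|(s)\,dx+C(T-s)(\kappa+\Theta).$$

For small $\delta$, this gives $\Theta\le C(\kappa+\|z(s)\|)$. Finally, $|z(t,i)v_i|\le C|z(t,i)d_i|+C\Theta$ by (16), and (15) follows. $\square$

### 3.4 Maximum principle of Problem I

Let $(y^*,u^*)$ solve Problem I, and suppose that $\tau>0$. Call $T'\le\tau$ a *merging time* if some process $(\bar y,\bar u)$ on an interval $[s_0,T']$ has these two properties:

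- $\bar y(T')=y^*(T')$;
- for each $t\in[s_0,T')$, we have $\bar u\ne u^*$ on a subset of $(t,T')$ of positive measure.

If $\mathcal R(s_0)$ has more than one element, take a process from a state other than $y^*(s_0)$ to $y_1$. By Lemma 1, $\sup\{t:\bar y(t)\ne y^*(t)\}$ is a merging time, and it exceeds $s_0$. So $\tau$ is the supremum of the merging times.

**Step 1: a multiplier on $[0,T')$ for each merging time $T'$.** The restriction of $(y^*,u^*)$ to $[0,T']$ is optimal for the target $y^*(T')$. In this step we may therefore take $T'=T$.

Choose a box $\mathcal B$ containing the values of $u^*$ and $\bar u$. We require $m_i^+>\sup u_i^*$ unless $m_i^+=\max M_i$, and likewise for $m_i^-$. Let $(m^j)_{j\ge5}$ be a dense sequence in $M$. Define relaxed controls $P^j$ as follows:

- $P^0=\delta_{u^*(t)}$;
- $P^1,\dots,P^4$ are the Dirac masses at the corners of $\mathcal B$;
- $P^j=(1-\epsilon_j)\delta_{u^*(t)}+\epsilon_j\delta_{m^j}$ for $j\ge5$.

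Let $a^j(t)$ be the barycenter of $P^j$. Let $L^j$ and $\ell^j$ be the averages of $L$ and $\ell$ with respect to $P^j$. Take $\epsilon_j>0$ so small that $a^j(t)\in\mathcal B$, and that $L^j$ and $L_y^j$ are bounded uniformly in $j$ on $|y|\le\Lambda$. Here $\Lambda$ is a bound in (5) for $\bar y$ and for all solutions from $y_0$ with $\mathcal B$-valued data.

For $n\ge4$ and measurable weights $\lambda=(\lambda_0,\dots,\lambda_n)$, let $y$ be the state of $\sum\lambda_jP^j$ starting from $y_0$. Put $e(\lambda)=\int_0^T(1-\lambda_0)\,dt$ and

$$J_{n,K}(\lambda)=\int_0^T\sum_j\lambda_j\ell^j(t,y)\,dt+e(\lambda)^2+\frac K2\|y(T)-y_1\|^2. \tag{17}$$

This functional is weak* continuous. It therefore has a minimizer, and the minimum is at most the optimal value $J^*$.

Fix $n$ and let $K\to\infty$. Every weak* cluster point of the minimizers satisfies $y(T)=y_1$, and its relaxed cost plus $e^2$ is at most $J^*$. By Lemma 4, its relaxed cost is at least $J^*$, so $e=0$.

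We can thus choose $K_n$ and a minimizer $\lambda^n$ with $e(\lambda^n)\le1/n$. Its barycenter $u^n$ tends to $u^*$ in $L^2$. Its state $y^n$ tends to $y^*$ uniformly and in $\mathcal W(0,T)$.

Let $z^n$ solve (7) along $y^n$, with

$$g^n=\sum_j\lambda_j^nL_y^j(y^n),\qquad z^n(T)=K_n(y_1-y^n(T)).$$

The $g^n$ are uniformly bounded and tend to $L_y(y^*,u^*)$ in $L^2$. Differentiating (17) along segments and using (8), we obtain, for $j\le n$ and a.e. $t$,

$$\sum_k\lambda_k^n\ell^k(t,y^n)-\sum_i\sigma_iz^n(t,i)u_i^n\le\ell^j(t,y^n)-\sum_i\sigma_iz^n(t,i)a_i^j+\frac4n. \tag{18}$$

Take convex combinations of (18) for $j=1,\dots,4$, and vary one coordinate at a time. This gives

$$\sigma_iz^n(t,i)\,(m-u_i^n(t))\le C\qquad\text{for all }m\in[m_i^-,m_i^+]. \tag{19}$$

Fix $s\in(s_0,T)$ with $T-s\le\delta$. By (19), Proposition 1 applies to $y^n,\bar y,z^n$ with $\kappa=C$. Hence

$$\sum_i\int_s^T|z^n(t,i)|\,|\bar u_i-u_i^n|\,dt\le C(1+\|z^n(s)\|).$$

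Let $s<t<T$. Since $T$ is a merging time and $u^n\to u^*$ in measure, there are $i$ and $\eta>0$ such that, for all large $n$, we have $|\bar u_i-u_i^n|\ge\eta$ on a subset of $(t,T)$ of measure at least $\eta$. Lemma 2 gives

$$\|z^n(t)\|\le C_t(1+\|z^n(s)\|). \tag{20}$$

Put $\kappa_n=(1+\|z^n(s)\|)^{-1}$. By (20) and parabolic smoothing, a subsequence of $(\kappa_n,\kappa_nz^n)$ converges to a solution $(\kappa,z)$ of (3). The convergence is uniform on $[0,t]\times[0,1]$ and weak in $\mathcal W(0,t)$, for every $t<T$. In particular $\kappa+\|z(s)\|=1$, and Lemma 1 gives $\kappa+\|z(0)\|>0$.

Multiply (18) by $\kappa_n$, pass to the limit, and divide by $\epsilon_j$. We obtain $\mathcal H(t,u^*(t))\le\mathcal H(t,m^j)$ a.e. for each $j\ge5$. By density, (4) follows.

**Step 2: a multiplier on $[0,\tau)$.** If $\tau$ is a merging time, Step 1 suffices. Otherwise take strictly increasing merging times $T_k\to\tau$. Let $(\kappa_k,z_k)$ be multipliers on $[0,T_k)$ with $\kappa_k+\|z_k(0)\|=1$.

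Fix $j$, and let $(\bar y,\bar u)$ merge with $y^*$ at $T_j$. For $k>j$, the function $z_k$ is continuous up to $T_j$. Apply (4) at the point of $M$ obtained from $u^*(t)$ by replacing its $i$th coordinate by $\bar u_i(t)$. This gives

$$\sigma_iz_k(t,i)(\bar u_i-u_i^*)\le C\kappa_k.$$

Proposition 1 now applies on some interval $[s,T_j]$, in the case $w(T_j)=0$. Together with Lemma 2, it yields

$$\|z_k(t)\|\le C_t(\kappa_k+\|z_k(s)\|),\qquad s<t<T_j,$$

with $s$ and $C_t$ independent of $k$.

The numbers $\|z_k(s)\|$ are bounded. Otherwise, dividing by them and passing to a limit would give a solution of (7) with $g=0$, $z(0)=0$ and $\|z(s)\|=1$, contrary to Lemma 1. So $(z_k)$ is bounded on compact subintervals of $[0,T_j)$ for every $j$. A diagonal subsequence converges as in Step 1, and its limit is a multiplier on $[0,\tau)$.

**Step 3: the final interval and normality.** Here $\tau=0$ is allowed. By (2) and continuity, all processes ending at $y_1$ agree with $y^*$ on $[\tau,T]$. Their controls then agree as well.

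Suppose that $\inf M_i<u_i^*<\sup M_i$ on a subset of positive measure of $(t,T)$, for some $t>\tau$. By Lemma 3, a state other than $y^*(t)$ can be steered to $y_1$ by data with values in a box. By Lemma 4, it can be steered there by a control. This contradicts (2).

Suppose finally that the same strict inequalities hold on a set $E$ of positive measure. We have just seen that $E\subset(0,\tau)$ up to a null set. If $\kappa=0$, then (4) gives $z(t,i)=0$ on $E$. Lemma 2 then gives $z(0)=0$, which is excluded.

These three steps prove the following theorem.

**Theorem 1.** *Assume (a)–(c). Let $(y^*,u^*)$ solve Problem I, and let $\tau$ be given by (2).*

*(i) If $\tau>0$, there are $\kappa\ge0$ and $z$, with $\kappa+\|z(0)\|>0$, that satisfy the adjoint equation (3) and the pointwise condition (4) on $[0,\tau)$.*

*(ii) For $\tau\le s<T$, the only process on $[s,T]$ that ends at $y_1$ is $(y^*,u^*)$. Moreover, $u_i^*(t)\in\{\inf M_i,\sup M_i\}$ for a.e. $t\in(\tau,T)$ and $i=0,1$.*

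*(iii) If $\inf M_i<u_i^*<\sup M_i$ on a set of positive measure for some $i$, then $\tau>0$ and every multiplier on $[0,\tau)$ has $\kappa>0$.*

For example, if one of the sets $M_i$ has neither a largest nor a smallest element, then $\tau=T$ and we may take $\kappa=1$. If one $M_i$ is a single point, the theorem covers control from one end only.

## 4 Free final horizon case

Let $(y^*,u^*,T)$ solve Problem II. It also solves Problem I for this $T$, so Theorem 1 applies. To show that the Hamiltonian vanishes, we add a time transformation to Step 1, as Dubovitskii and Milyutin do and as is done in [16]. By autonomy, the restriction to a merging time is again optimal for Problem II. So we again take $T'=T$ in that step.

Let $\omega:(0,T)\to[\frac12,2]$ be constant on each of the $2^n$ dyadic subintervals of generation $n$. Replace the state equation by $y_t=\omega\mathcal A(y,\hat u)$, and replace (17) by

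$$\int_0^T\omega\sum_j\lambda_j\ell^j(t,y)\,dt+e(\lambda)^2+\int_0^T(\omega-1)^2\,dt+\frac K2\|y(T)-y_1\|^2.$$

In the time variable $\vartheta(t)=T-\int_t^T\omega$, this is a relaxed process for (1) on an interval of length at most $2T$. The bounds (5) therefore remain uniform. By the implicit function theorem, the state depends smoothly on $(\omega,\hat u)\in L^\infty\times L^2$.

Minimizers exist because $\omega$ ranges over a compact finite-dimensional set. By Lemma 4, a relaxed process from $y_0$ to $y_1$ with any horizon costs at least $J^*$. As before, we can therefore choose $K_n$ and minimizers with $e(\lambda^n)\le1/n$ and $\|\omega^n-1\|_\infty\le1/n$.

Let $z^n$ solve

$$z_t+\omega^n(z_{xx}+y^nz_x)=\omega^ng^n,$$

with the same boundary and final conditions as before. Varying $\lambda$ gives (18) and (19) again. Varying $\omega$ gives, on each dyadic interval $I$ of generation at most $n$,

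$$\int_I\Big(\sum_j\lambda_j^n\ell^j(t,y^n)-\langle\mathcal A(y^n,u^n),z^n\rangle+2(\omega^n-1)\Big)\,dt=0. \tag{21}$$

In the time $\vartheta_n$, the functions $y^n$ and $z^n$ solve (1) and (7), and they still end at time $T$. Inequality (19) is unaffected by the change of time, because $m$ in it is arbitrary. Also $u^n\circ\vartheta_n^{-1}\to u^*$ in measure, since $\vartheta_n'\to1$ uniformly. Proposition 1 and Lemma 2 therefore give (20) in the new time, and we obtain a multiplier as in Step 1.

Multiply (21) by $\kappa_n$. We have $\mathcal A(y^n,u^n)\to\mathcal A(y^*,u^*)$ strongly in $L^2(V^*)$, and $\kappa_nz^n\to z$ weakly in $L^2(0,t;V)$ for $t<T$. Hence $\mathcal H(t,u^*(t))$ has zero integral over every dyadic interval whose closure lies in $[0,T)$. So it vanishes a.e. This identity is linear in $(\kappa,z)$ and survives the limit in Step 2. We have proved the following.

**Theorem 2.** *Assume (a)–(c), with $f$ and $L$ independent of $t$, and let $(y^*,u^*,T)$ solve Problem II. Then all conclusions of Theorem 1 hold. If $\tau>0$, the multiplier can be chosen so that, for a.e. $t\in(0,\tau)$,*

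$$0=\mathcal H(t,u^*(t))\le\mathcal H(t,m)\qquad\text{for all }m\in M.$$

## 5 Sharpness of the time interval

Take $f=0$, $y_0=0$, $M=[-1,1]^2$ and $L=u_0^2+u_1^2$. For $0<T_0<T$, let

$$u^*=(0,0)\ \text{ on }(0,T_0),\qquad u^*=(1,1)\ \text{ on }(T_0,T),$$

and put $y_1=y^*(T)$.

**Theorem 3.** *This process solves both Problem I and Problem II, and its branching time is $T_0$. It has no multiplier on $[0,t_1)$ for any $t_1\in(T_0,T]$.*

*Proof.* Let $(y,u)$ be any process that ends at $y_1$, shifted so that it is defined on $[s,T]$. On $[\max(s,T_0),T]$ we have $u_i-u_i^*\le0$. By Lemma 1, the two processes coincide there. Thus $\tau\le T_0$.

If $y(s)=0$, then $s\le T_0$. Otherwise $y^*(s)=0$, and Lemma 1, applied on $[T_0,s]$ to $y^*$ and the zero solution, would give $u^*=0$ there. So every admissible process costs at least $2(T-T_0)$, which is the cost of $u^*$. Hence $u^*$ is optimal, and Theorem 1(ii) gives $\tau\ge T_0$.

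Suppose that $(\kappa,z)$ is a multiplier on $[0,t_1)$. On $(0,T_0)$, condition (4) forces $z(t,0)=0$. Since $L_y=0$, Lemmas 2 and 1 give $z\equiv0$. On $(T_0,t_1)$, condition (4) with $m=0$ then reads $2\kappa\le0$. So the pair is trivial, a contradiction. $\square$

This disproves [16, Theorem 6]. As printed, the inequality in that theorem evaluates $L$ at the optimal control instead of the competing one. The example refutes this version too: the inequality again forces $z\equiv0$, and the accompanying equality then gives $\kappa=0$.

## 6 A remark

We illustrate Theorem 2 with the time optimal problem, that is, Problem II with $L=1$, for compact $M$.

If $\tau>0$, then $z\not\equiv0$, since otherwise $\kappa=\mathcal H=0$. As $L_y=0$, Lemmas 1 and 2 show that $z(t,i)\ne0$ a.e. Therefore, for a.e. $t<\tau$,

$$u_i^*(t)=\begin{cases}\max M_i,&\sigma_iz(t,i)>0,\\ \min M_i,&\sigma_iz(t,i)<0.\end{cases} \tag{22}$$

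Together with Theorem 1(ii), this shows that every time optimal control is bang-bang, whatever the target.

Now let $y_1\ne y_0$ be a steady state with $\min M_i\le y_1'(i)\le\max M_i$ for $i=0,1$. An example is $y_1=0$ with $f=0$ and $M=\{-1,1\}^2$. By Lemma 4, $y_1\in\mathcal R(t)$ for all $t<T$, while $y^*(t)\ne y_1$ by optimality. Hence $\tau=T$, and (22) holds on the whole horizon. By Lemma 1, $u^*$ cannot be constant on any interval $(t,T)$. The control therefore switches arbitrarily close to the final time.

## 7 Conclusions

Under assumptions (a)–(c), every optimal Neumann control of the Burgers equation with prescribed final state satisfies the maximum principle before the branching time. From that time on, the constraints determine the control. This holds without any qualification condition, for a fixed horizon and, with autonomous data, for a free one. In general the principle does not extend beyond the branching time. The proof uses one space dimension in Lemmas 1, 2 and 5, and the Cole–Hopf structure in Proposition 1. It does not cover the scalar distributed control considered in [16].
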